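# A Short Deterministic Proof of Exact Recovery for Outlier-Robust Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor PCA (OR-TPCA) splits a 3-way tensor into a low-rank part and a part supported on some lateral slices. The main theorem of Zhou and Feng states that it exactly recovers the clean column space and the outlier positions with high probability. The theorem assumes that the clean slices span this space, that each outlier lies outside it, that the tubal rank is small enough, and that a projection of the solution satisfies an incoherence and an unambiguity condition. We give a short proof under these assumptions that constructs no dual certificate and uses no probability. It pairs the Lagrange multiplier of the solution with one explicit matrix and bounds the result column by column. The theorem's further assumptions on the number and random location of the outliers turn out to be unnecessary, and its rank bound can be relaxed by a factor of the third dimension.

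## 1. Introduction

This paper concerns the recovery guarantee for outlier-robust tensor PCA [1]. One observes
$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},$$
where $\mathcal L_0$ has low tubal rank and the nonzero lateral slices of $\mathcal E_0$, indexed by $\Theta_0$, mark the outliers. To find $\Theta_0$ and the column space of $\mathcal L_0$, OR-TPCA solves
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{2,1}\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1}$$

For $n_3=1$ this is the outlier pursuit program of Xu, Caramanis and Sanghavi [2] and of McCoy and Tropp [3]. Xu *et al.* handle arbitrary outliers whose fraction is at most of order $1/(\mu r)$, where $r$ is the rank and $\mu$ the incoherence. Zhang, Lin, Zhang and Chang [4] add an unambiguity condition and reach rank $O(n/\log n)$ with a constant fraction of outliers. Zhou and Feng [1, Theorem 1] extend that guarantee to tensors. Related results cover missing entries [5] and tensor low-rank representation [6].

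The proofs we know for such guarantees construct a dual certificate. Xu *et al.* build one from the optimality conditions of an auxiliary oracle problem. Zhang, Lin and Zhang [5] expand the objective at a projection of the solution and build one by least squares and the golfing scheme, under a random support model. We have not seen the supplementary material of [1], so our comparison of methods rests on this matrix literature.

We instead use the multiplier that an optimal solution already has. The projected solution comes from [4, 5], and extracting information from a multiplier is in the spirit of [2]. The block circulant identities [7, 8], monotonicity of subgradients and averaging over a symmetry are standard. The ingredient we believe to be new is the test matrix in (8), together with the estimate (13) for outlier columns.

Our contributions are the following.

1) We prove [1, Theorem 1] using only the singular value decomposition (SVD), first-order optimality and elementary inequalities.
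2) Keeping its span, incoherence and unambiguity assumptions, we remove its restrictions on the size and distribution of $\Theta_0$ and relax its rank bound by a factor of $n_3$.
3) We show that (1) is matrix outlier pursuit on the block circulant matrix of $\mathcal X$, so no separate tensor analysis is needed.

## 2. Notations and Preliminaries

### 2.1. Notations

Calligraphic letters denote tensors and plain capitals denote matrices. Table 1 lists the other symbols.

Table 1: Notations.

| Symbol | Meaning |
|---|---|
| $Z_j$, $\lVert Z_j\rVert_2$ | Column $j$ of $Z$ and its Euclidean norm |
| $\lVert Z\rVert$, $\lVert Z\rVert_*$, $\langle Z,W\rangle$ | Spectral norm, nuclear norm, $\operatorname{tr}(Z^\top W)$ |
| $\lVert Z\rVert_{2,1}$, $\lVert\mathcal Z\rVert_{2,1}$ | $\sum_j\lVert Z_j\rVert_2$ and $\sum_j\lVert\mathcal Z(:,j,:)\rVert_F$ |
| $\mathcal B(\cdot)$ | Scales each nonzero column or lateral slice to norm one |
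| $\mathcal P_{\Theta}$, $\mathcal P_{\Theta^\perp}$ | Keeps only the lateral slices in, or outside, $\Theta$ |
| $\mathcal Z*\mathcal W$, $\mathcal Z^*$, $\mathcal I$ | The t-product, tensor transpose and identity tensor [7] |
| $\bar Z^{(k)}$ | Frontal slice $k$ of the DFT of $\mathcal Z$ along the third dimension |
| $n_{(1)}$ | $\max(n_1,n_2)$ |

### 2.2. Preliminaries

Let $\operatorname{bcirc}(\mathcal Z)$ be the $n_1n_3\times n_2n_3$ matrix whose $(p,q)$ block is the frontal slice of $\mathcal Z$ numbered $1+((p-q)\bmod n_3)$. We use three facts. The first two are standard [7, 8], and the third is read off from the definition.

- **(F1)** The map $\operatorname{bcirc}$ is linear and injective. It turns t-products, tensor transposes and $\mathcal I$ into matrix products, transposes and $I$.
- **(F2)** Fixed unitary changes of basis, given by the DFT, turn $\operatorname{bcirc}(\mathcal Z)$ into the block diagonal matrix with blocks $\bar Z^{(k)}$.
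- **(F3)** Each lateral slice of $\mathcal Z$ gives $n_3$ columns of $\operatorname{bcirc}(\mathcal Z)$, and each of them is a rearrangement of the entries of that slice. Hence $\|\operatorname{bcirc}(\mathcal Z)\|_{2,1}=n_3\|\mathcal Z\|_{2,1}$, and $\mathcal B$ commutes with $\operatorname{bcirc}$.

**Definition 2.1. (Tensor norms and tubal rank)** [1, 8] *We set $\|\mathcal Z\|=\|\operatorname{bcirc}(\mathcal Z)\|$, $\|\mathcal Z\|_*=\frac1{n_3}\|\operatorname{bcirc}(\mathcal Z)\|_*$ and $\operatorname{rank}_t(\mathcal Z)=\max_k\operatorname{rank}\bar Z^{(k)}$.*

**Definition 2.2. (Tensor column space)** [1] *$\operatorname{Range}(\mathcal Z)$ is spanned by a tensor $\mathcal U$ whose $k$-th Fourier slice is an orthonormal basis of the range of $\bar Z^{(k)}$, padded with zero columns. The projection onto it is $\mathcal P_{\mathcal U}(\mathcal W)=\mathcal U*\mathcal U^**\mathcal W$.*

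By (F2), $\operatorname{bcirc}(\mathcal U*\mathcal U^*)$ is the orthogonal projector onto the range of $\operatorname{bcirc}(\mathcal Z)$. Tensor column spaces can therefore be compared through these matrix ranges.

For matrices we use the inequalities $\langle Z,W\rangle\le\|Z\|\|W\|_*$ and $\|ZW\|_*\le\min(\|Z\|\|W\|_*,\|Z\|_*\|W\|)$. We also use first-order optimality. Suppose $L$ minimizes
$$f(M)=\|M\|_*+\lambda\|X-M\|_{2,1},$$
and put $E=X-L$. By the sum rule for subdifferentials [9, Theorem 23.8], some matrix $Y$ is a subgradient of both $\|\cdot\|_*$ at $L$ and $\lambda\|\cdot\|_{2,1}$ at $E$. Explicitly,
$$\|Y\|\le1,\qquad \langle Y,L\rangle=\|L\|_*,\qquad \|Y_j\|_2\le\lambda,\qquad \lambda E_j=\|E_j\|_2\,Y_j\quad\text{for all }j. \tag{2}$$

## 3. Exact Subspace Recovery Guarantees

The two conditions below are those of [1], with the same equation numbers.

**Column-Incoherence Condition:** Let a tensor of tubal rank $r$ have skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^*$, where $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ and $\mathcal V^**\mathcal V=\mathcal I$. It is column-incoherent with parameter $\mu_1>0$ if
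$$\max_i\|\mathcal V^**\mathring{\mathbf e}_i\|_F^2\le\frac{\mu_1r}{n_2n_3}. \tag{3}$$
Here $\mathring{\mathbf e}_i$ is the standard tensor column basis, so $\mathcal V^**\mathring{\mathbf e}_i$ is the $i$-th lateral slice of $\mathcal V^*$.

**Unambiguity Condition:** A tensor $\mathcal E$ is unambiguous if
$$\|\mathcal B(\mathcal E)\|\le\sqrt{\log n_2}\,/4. \tag{4}$$

**Main Results:** Let $\mathcal U_0$ span $\operatorname{Range}(\mathcal L_0)$. As in [1], the conditions are imposed on the projection of a solution $(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$ given by
$$\hat{\mathcal L}=\mathcal L_0+\mathcal P_{\Theta_0}\mathcal P_{\mathcal U_0}(\mathcal H),\qquad \hat{\mathcal E}=\mathcal E_0-\mathcal P_{\Theta_0}\mathcal P_{\mathcal U_0}(\mathcal H). \tag{5}$$

**Theorem 1.** *Let $n_2\ge2$ and $\lambda=1/\sqrt{\log n_2}$. Suppose that $\operatorname{Range}(\mathcal L_0)=\operatorname{Range}(\mathcal P_{\Theta_0^\perp}(\mathcal L_0))$ and that $\mathcal E_0(:,i,:)\notin\operatorname{Range}(\mathcal L_0)$ for each $i\in\Theta_0$. Let $(\mathcal L,\mathcal E)=(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$ be any optimal solution of (1) for which $\hat{\mathcal L}$ satisfies (3) and $\hat{\mathcal E}$ satisfies (4). If*
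$$\operatorname{rank}_t(\mathcal L_0)<\frac{n_2n_3}{4\mu_1\log n_2}, \tag{6}$$
*then $\operatorname{Range}(\mathcal L)=\operatorname{Range}(\mathcal L_0)$, and the nonzero lateral slices of $\mathcal E$ are exactly those in $\Theta_0$.*

This contains [1, Theorem 1]. That theorem assumes $\operatorname{rank}_t(\mathcal L_0)\le\rho_rn_2/(\mu_1\log n_{(1)})$ for a constant $\rho_r$, which implies (6) when $\rho_r=1/5$. It also takes $\Theta_0$ uniformly random with $|\Theta_0|\le\rho_sn_2n_3$, and allows failure with probability $c_1n_{(1)}^{-10}$. Here $\Theta_0$ is arbitrary and there is no failure event.

The hypothesis written "$\mathcal E_0\notin\operatorname{Range}(\mathcal L_0)$" in [1] is read slice by slice, as in [2, 6]. This is needed for identifiability, because a corruption inside $\operatorname{Range}(\mathcal L_0)$ can be moved from $\mathcal E_0$ to $\mathcal L_0$ without changing $\mathcal X$.

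We derive Theorem 1 from a statement about matrices.

**Theorem 2.** *Let $X$ be a real matrix, $\lambda>0$, $P$ an orthogonal projector, and $\Theta=\{j:PX_j\ne X_j\}$. Given a minimizer $L$ of $f$, define*
$$\hat L_j=\begin{cases}X_j,&j\notin\Theta,\\ PL_j,&j\in\Theta,\end{cases}\qquad \hat E=X-\hat L,$$
*and let $\hat L=\hat U\hat\Sigma\hat V^\top$ be a compact SVD. If*
$$\varepsilon:=\max_{j\notin\Theta}\|\hat V^\top e_j\|_2<\frac\lambda2\qquad\text{and}\qquad \eta:=\lambda\|\mathcal B(\hat E)\|<\frac1{2\sqrt3}, \tag{7}$$
*then $L=\hat L$. (An empty maximum is zero.)*

## 4. Proofs

### 4.1. Proof of Theorem 2

Let $E=X-L$ and take $Y$ from (2). Define
$$D=L-\hat L,\qquad A=(I-P)L,\qquad R=Y(A^\top A)^{1/2},\qquad C=D+\tfrac12R, \tag{8}$$
and measure the two possible kinds of error by
$$\alpha=\|A\|_*,\qquad \beta=\sum_{j\notin\Theta}\|E_j\|_2.$$
The definitions give
$$\begin{aligned}
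D_j&=-E_j, & A_j&=-(I-P)E_j && (j\notin\Theta),\\
D_j&=A_j, & \hat E_j&=E_j+A_j && (j\in\Theta).
\end{aligned} \tag{9}$$
So it suffices to show $\alpha=\beta=0$. Note also that $\hat E_j\neq0$ for $j\in\Theta$, since $(I-P)\hat E_j=(I-P)X_j\ne0$.

The matrix $R$ is chosen to be no larger than $A$ and fully aligned with $Y$:
$$\|R_j\|_2\le\|A_j\|_2,\qquad \|R\|_*\le\alpha,\qquad \langle Y,R\rangle=\alpha. \tag{10}$$
The two inequalities hold because $\|Y\|\le1$ and $(A^\top A)^{1/2}$ has the same column norms and nuclear norm as $A$. For the equality, take a compact SVD $L=\sum_i\sigma_iu_iv_i^\top$. By (2), $\sum_i\sigma_iu_i^\top Yv_i=\sum_i\sigma_i$, which forces $Yv_i=u_i$. Thus $Y$ preserves lengths on the row space of $L$, which contains the row space of $A$. Writing $(A^\top A)^{1/2}=\sum_ks_kw_kw_k^\top$ with $s_k>0$ and orthonormal $w_k$ in that space, we get $\langle Y,R\rangle=\sum_ks_k\|Yw_k\|_2^2=\alpha$.

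We now bound $\langle Y,C\rangle$ from below and from above.

**(1) Lower Bound:** Let $G=\hat U\hat V^\top$. Both $Y$ and $G$ have spectral norm at most one, with $\langle Y,L\rangle=\|L\|_*$ and $\langle G,\hat L\rangle=\|\hat L\|_*$. Hence
$$\langle Y,D\rangle\ge\|L\|_*-\|\hat L\|_*\ge\langle G,D\rangle.$$
Since $P\hat L=\hat L$, we have $PG=G$. So for $j\in\Theta$, $G_j$ is orthogonal to $D_j=A_j$. For $j\notin\Theta$, we have $\|G_j\|_2\le\varepsilon$ and $D_j=-E_j$. Therefore $\langle G,D\rangle\ge-\varepsilon\beta$, and (10) gives
$$\langle Y,C\rangle\ge\tfrac12\alpha-\varepsilon\beta. \tag{11}$$

**(2) Clean Columns:** For $j\notin\Theta$, we have $C_j=-E_j+\frac12R_j$ and $\|R_j\|_2\le\|A_j\|_2\le\|E_j\|_2$. By (2), $\langle Y_j,C_j\rangle\le-\lambda\|E_j\|_2+\frac\lambda2\|E_j\|_2$. Summing,
$$\sum_{j\notin\Theta}\langle Y_j,C_j\rangle\le-\tfrac\lambda2\beta. \tag{12}$$

**(3) Outlier Columns:** Let $J=\{j\in\Theta:\langle Y_j,C_j\rangle>0\}$ and fix $j\in J$. By (9) and (10), $\|C_j-A_j\|_2\le\frac12\|A_j\|_2$. Squaring this gives
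$$2\langle A_j,C_j\rangle\ge\|C_j\|_2^2+\tfrac34\|A_j\|_2^2\ge\sqrt3\,\|A_j\|_2\|C_j\|_2.$$
By (2), $\lambda E_j=\|E_j\|_2Y_j$ and $\lambda\|C_j\|_2\ge\langle Y_j,C_j\rangle$. Since $\hat E_j=E_j+A_j$, it follows that
$$\lambda\langle\hat E_j,C_j\rangle\ge\Big(\|E_j\|_2+\tfrac{\sqrt3}2\|A_j\|_2\Big)\langle Y_j,C_j\rangle\ge\tfrac{\sqrt3}2\,\|\hat E_j\|_2\,\langle Y_j,C_j\rangle. \tag{13}$$
Let $\Pi$ be the diagonal projector onto the coordinates in $J$. Then $C\Pi=(A+\frac12R)\Pi$ has nuclear norm at most $\frac32\alpha$. Dividing (13) by $\|\hat E_j\|_2$ and summing over $J$, we obtain
$$\sum_{j\in\Theta}\langle Y_j,C_j\rangle\le\sum_{j\in J}\langle Y_j,C_j\rangle\le\tfrac{2\lambda}{\sqrt3}\,\langle\mathcal B(\hat E),C\Pi\rangle\le\sqrt3\,\eta\,\alpha. \tag{14}$$

Together, (11), (12) and (14) say that
$$\big(\tfrac12-\sqrt3\,\eta\big)\,\alpha+\big(\tfrac\lambda2-\varepsilon\big)\,\beta\le0.$$
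Both coefficients are positive by (7), so $\alpha=\beta=0$. ∎

### 4.2. Proof of Theorem 1

Write $X,L,L_0,E_0$ for the block circulant matrices of $\mathcal X,\mathcal L,\mathcal L_0,\mathcal E_0$.

**(1) Passing to Matrices:** By Definition 2.1 and (F3), $f(\operatorname{bcirc}(\mathcal M))$ is $n_3$ times the objective of (1) at $(\mathcal M,\mathcal X-\mathcal M)$. So $L$ minimizes $f$ among block circulant matrices. Shifting block rows and block columns cyclically by one place fixes $X$ and preserves both norms, so it preserves $f$. The average $M'$ of the $n_3$ shifts of any matrix $M$ is block circulant, and convexity gives $f(L)\le f(M')\le f(M)$. Thus $L$ minimizes $f$ among all matrices.

**(2) Checking the Hypotheses:** Let $P$ be the orthogonal projector onto the range of $L_0$. Then
$$(I-P)X=(I-P)E_0=\operatorname{bcirc}\big(\mathcal E_0-\mathcal P_{\mathcal U_0}(\mathcal E_0)\big).$$
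By (F3) and the assumption on $\mathcal E_0$, the set $\Theta$ of Theorem 2 consists of the columns that come from slices in $\Theta_0$. By (5), $\hat{\mathcal L}$ agrees with $\mathcal X$ outside $\Theta_0$ and with $\mathcal P_{\mathcal U_0}(\mathcal L)$ on $\Theta_0$. Hence $\hat L=\operatorname{bcirc}(\hat{\mathcal L})$ and $\hat E=\operatorname{bcirc}(\hat{\mathcal E})$, and (4) gives $\eta\le\frac14<\frac1{2\sqrt3}$.

Since $\operatorname{Range}(\hat{\mathcal L})\subseteq\operatorname{Range}(\mathcal L_0)$, the tubal rank $r$ of $\hat{\mathcal L}$ is at most that of $\mathcal L_0$. Let $\mathcal V$ be the right factor in its skinny t-SVD. By (F1), $W=\operatorname{bcirc}(\mathcal V)$ has orthonormal columns, and their span contains the row space of $\hat L$. So $\|\hat V^\top e_j\|_2\le\|W^\top e_j\|_2$, and by (F3) the right side is the norm of a lateral slice of $\mathcal V^*$. Now (3) and (6) give
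$$\varepsilon^2\le\frac{\mu_1r}{n_2n_3}<\frac1{4\log n_2}=\frac{\lambda^2}4.$$

**(3) Recovery:** Theorem 2 yields $\mathcal L=\hat{\mathcal L}$ and $\mathcal E=\hat{\mathcal E}$. The columns of $\hat E$ are nonzero exactly on $\Theta$, so $\mathcal E$ has support $\Theta_0$. Finally, $\mathcal L$ and $\mathcal L_0$ agree outside $\Theta_0$, so
$$\operatorname{Range}(\mathcal L_0)=\operatorname{Range}(\mathcal P_{\Theta_0^\perp}(\mathcal L))\subseteq\operatorname{Range}(\mathcal L)=\operatorname{Range}(\hat{\mathcal L})\subseteq\operatorname{Range}(\mathcal L_0).\qquad∎$$

## 5. Conclusions

The exact recovery theorem for OR-TPCA follows from two estimates of a single inner product, after a reduction to matrices by symmetry. The value of $\lambda$ enters only through (7). The conclusion of Theorem 1 therefore holds for every $\lambda>0$ if (4) is replaced by $\lambda\|\mathcal B(\hat{\mathcal E})\|<1/(2\sqrt3)$ and (6) by $4\mu_1\operatorname{rank}_t(\mathcal L_0)<\lambda^2n_2n_3$. As in [1], the incoherence and unambiguity conditions concern the projected solution (5). We make no claim that the same conditions on $(\mathcal L_0,\mathcal E_0)$ alone would suffice.
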